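# CONVEX HULL VOLUMES IN THE K NEAREST DEPTH NEIGHBOURS METHOD: WHEN ESTIMATING BEATS KNOWING

Claude

*Autonomous unpublished manuscript*

The k nearest depth neighbours (kNDN) classifier compares volumes of thin shells between depth contours. Its theory uses exact volumes, whereas its implementation uses convex hulls. We ask what this substitution does when $k$ is fixed, and find that it can bring a large gain. We consider two groups in $\mathbb R^d$, $d\ge2$, with continuous positive densities and finite second moments, use the sample Mahalanobis depth, and let the sample size tend to infinity first. For elliptically symmetric groups, exact volumes give the limiting risk of the $(2k-1)$-nearest neighbour rule in every dimension. With hull volumes, the worst-case limiting excess risk is asymptotic to an explicit multiple of $k^{-1/2}d^{1/4}(4/(3\sqrt3))^{d/2}$ as $d\to\infty$. A version that uses only the volume added by the new point has the same worst-case risk as $k=1$ and needs no symmetry.

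*Keywords:* Bayes classifier, convex hull, data depth, k nearest depth neighbours, Poisson process

*Classification:* 62H30, 62G30, 60D05

## 1. INTRODUCTION

Data depth orders multivariate observations from the centre outwards, so that univariate methods can be applied to them. Fraiman, Liu and Meloche [10] used this ordering to estimate densities, and Li and Liu [13] used it to define multivariate spacings.

Vencálek and Hlubinka [15] built the kNDN classifier on the same idea. In each group, one finds a shell containing $k$ observations whose depth is close to that of the new point. The group with the smallest shell wins. They proved that, for elliptical distributions and $k\to\infty$, $k/n\to0$, the exact volumes of the shells recover the Bayes rule. In their computations, the volumes were estimated by convex hulls of the deepest observations.

We ask how much accuracy is lost by this step. For fixed $k$ a heavy loss might be expected, since a hull misses far more volume than the shell contains. We show that in high dimension the hulls are much better than the exact volumes. An exact volume reflects only $k$ random gaps between depths. The volume that one point adds to a hull is a sum over all facets visible from that point, and this sum concentrates.

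The benchmark is the result of Cover and Hart [5] that the limiting risk of the nearest neighbour rule does not improve with the dimension. Belkin, Hsu and Mitra [3] showed that simplicial interpolation does improve. Their bound on its limiting excess risk is $O(d^{-1/2})$, and it becomes exponential under a hard margin condition. For kNDN we obtain an exponential rate without a margin condition, together with its exact constant.

The closest geometric results concern Voronoi cells. Alishahi and Sharifitabar [1] showed that the volume of the typical Poisson–Voronoi cell has variance of order $d^{-1/2}(4/(3\sqrt3))^d$. Devroye, Györfi, Lugosi and Walk [9] obtained a density-free limit law and an exponential variance bound. The same base appears below, for a different random variable and with a different power of $d$. The paraboloid scaling of convex hulls that we use is developed in [4].

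Section 2 fixes the setting and Section 3 states the results. The proofs are in the Appendix.

## 2. THE DEPTH NEIGHBOURHOOD AND ITS VOLUME

Consider two groups in $\mathbb R^d$, $d\ge2$, with priors $\pi_1,\pi_2>0$ and densities $f_1,f_2$. The training set consists of $n$ independent labelled observations from the mixture. We use two assumptions:

(A1) each $f_i$ is continuous and positive on $\mathbb R^d$ and has finite second moments,

(A2) each $f_i$ is a function of the Mahalanobis distance given by its own mean and covariance matrix.

Let $c^*$ be the Bayes classifier and put
$$s(x)=\frac{|\pi_1f_1(x)-\pi_2f_2(x)|}{\pi_1f_1(x)+\pi_2f_2(x)}.$$
For a new observation $X$, the misclassification probability of a classifier $c$ exceeds that of $c^*$ by the *excess risk*
$$\mathrm E\big[s(X)\,\mathbf 1\{c(X)\ne c^*(X)\}\big].\tag{1}$$

The following construction is made in each group separately. Let $M$ be the Mahalanobis distance of the group and $\widehat M$ its version based on the sample mean and covariance matrix. A smaller distance means a greater Mahalanobis depth. Lebesgue measure is denoted by $\lambda_d$.

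**Definition 2.1.** Let $H_{-1}$ be the convex hull of the observations with $\widehat M<\widehat M(x)$. Put $Z_0=x$, and let $Z_1,Z_2,\dots$ be the other observations in increasing order of $\widehat M$. The *hull increments* at $x$ are
$$\Delta_j=\lambda_d(H_j)-\lambda_d(H_{j-1}),\qquad H_j=\operatorname{conv}(H_{j-1}\cup\{Z_j\}),\quad j\ge0.$$

For $k\ge1$, the *hull kNDN classifier* chooses the group with the smaller value of
$$\lambda_d(H_k)-\lambda_d(H_0)=\Delta_1+\dots+\Delta_k.$$
This is the one-sided neighbourhood of [15, Section 3.4], measured by hulls as proposed in [15, Section 3.5]. For $k=0$ we let the classifier choose the group with the smaller $\Delta_0$. Ties and undefined cases may be resolved arbitrarily.

The *oracle kNDN classifier* orders the observations by the true $M$ and uses the exact volume of $\{y:M(x)\le M(y)\le M(Z_k)\}$. It is the subject of [15, Theorem 3.2].

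## 3. CLASSIFICATION WITH A FIXED NUMBER OF DEPTH NEIGHBOURS

### 3.1. Exact volumes

Assume (A1) and (A2). By the usual limit theorem for spacings, $n\pi_if_i(x)$ times the exact volume in group $i$ converges to a gamma variable with shape $k$. The limiting probability that the oracle disagrees with $c^*$ at $x$ is therefore a beta probability. It equals $G_k^\circ(s(x))$, where
$$G_k^\circ(s)=\mathrm P\big(\mathrm{Bi}(2k-1,\tfrac{1-s}2)\ge k\big).$$
This is also the limit for the classical $(2k-1)$-nearest neighbour rule [8, Chapter 5]. It does not depend on $d$. For $k=1$, the supremum of the limiting excess risk is $\max_s s(1-s)/2=1/8$.

### 3.2. The hull increments

Let $\eta$ be a Poisson process of unit intensity in the solid paraboloid
$$\Pi=\{(z,y)\in\mathbb R^{d-1}\times\mathbb R:\ y\ge|z|^2\}.$$
Define $S$ as the volume that the apex adds to its hull:
$$S=\lambda_d\big(\operatorname{conv}(\eta\cup\{0\})\setminus\operatorname{conv}\eta\big).$$

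**Theorem 3.1.** Consider a sample of size $n$ from a density $f$ satisfying (A1). Fix $d\ge2$, $k\ge0$ and a point $x$ different from the mean. Then
$$(n\Delta_0,\dots,n\Delta_k)\longrightarrow\Big(\frac{S_0}{f(x)},\frac{S_1}{f(Y_1)},\dots,\frac{S_k}{f(Y_k)}\Big)\quad\text{in distribution}.$$
Here the $S_j$ are copies of $S$, the $Y_j$ have the law of $X\sim f$ given $M(X)=M(x)$, and all these variables are independent.

Under (A2) we have $f(Y_j)=f(x)$, so the hulls replace the exponential spacings by copies of $S$. The next theorem describes this variable. Put
$$\sigma_d^2=\operatorname{var}S,\qquad q=\frac4{3\sqrt3}=0.7698\ldots$$

**Theorem 3.2.** For every $d\ge2$, the variable $S$ is positive, has no atoms and has finite moments of all positive orders. Moreover, $\mathrm ES=1$ and $\mathrm ES^{-1}<\infty$. As $d\to\infty$,
$$\sigma_d^2\sim\frac49\sqrt{\frac d{2\pi}}\;q^d,\qquad\frac{S-1}{\sigma_d}\longrightarrow N(0,1)\quad\text{in distribution}.$$

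An exponential spacing also has mean one, but its variance is one and its reciprocal is not integrable.

### 3.3. Risk of the hull classifier

Put $\bar k=\max(k,1)$. Let $T_1,T_2$ be independent averages of $\bar k$ independent copies of $S$, and define
$$G_k(s)=\mathrm P\Big(\frac{T_1-T_2}{T_1+T_2}>s\Big),\qquad\gamma=\max_{u>0}u\,(1-\Phi(u))=0.1699\ldots,$$
where $\Phi$ is the standard normal distribution function.

**Theorem 3.3.** Fix $d\ge2$ and $k\ge0$. Assume (A1), and if $k\ge1$ assume also (A2).

(a) As $n\to\infty$, the excess risk of the hull kNDN classifier converges to
$$\mathrm E\big[s(X)\,G_k(s(X))\big]\le\frac{\sigma_d}{2\sqrt{\bar k}}.$$

(b) Let $e_{k,d}$ be the supremum of this limit over all priors and densities satisfying the assumptions. For fixed $k$ and $d\to\infty$,
$$e_{k,d}\sim\frac{\gamma\,\sigma_d}{\sqrt{2\bar k}}\sim\frac{\sqrt2\,\gamma}{3\sqrt{\bar k}}\Big(\frac d{2\pi}\Big)^{1/4}q^{d/2}.$$

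(c) For every $d\ge2$ and $k\ge1$, we have $G_k(s)/G_k^\circ(s)\to0$ as $s\uparrow1$.

The worst-case limiting excess risk of the oracle is asymptotic to $\gamma/\sqrt{2k}$ for large $k$; this constant goes back to Devroye [6]. In the worst-case sense, one hull increment is thus worth about $\sigma_d^{-2}$ exactly measured neighbours. This number grows exponentially with $d$.

Part (c) gives a gain in every dimension, including the plane. Wherever one posterior probability is close enough to one, the hull classifier has a strictly smaller limiting conditional error than the oracle.

### 3.4. Practical issues

- *Sample size.* The limit in $n$ is taken first. An increment is determined by a region of diameter of order $n^{-1/(d+1)}$, so the curse of dimensionality remains. We make no claim about moderate samples or about growing $k$.

- *The new point.* By Theorem 3.1, only $\Delta_0$ always measures the density at $x$ itself. This is why the case $k=0$ needs no symmetry. That rule is affine invariant and has no tuning parameter. Unlike the tuning-free rule of [7], it is not consistent in fixed dimension.

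- *The depth function.* The proofs cover both the true and the sample Mahalanobis depth. They do not cover the sample projection depth, which is also used in [15].

## 4. CONCLUDING REMARKS

The convex hulls in the kNDN method change its statistical behaviour. For fixed $k$ and elliptical groups, they turn a worst-case limiting excess risk that is constant in the dimension into one that decays exponentially. We do not know whether $G_k(s)<G_k^\circ(s)$ for all $d\ge2$ and $0<s<1$. That would make the hulls preferable in the limit in every model satisfying (A1) and (A2).

## APPENDIX

We write $p=d-1$ and denote by $\kappa_p$ the volume of the unit ball in $\mathbb R^p$. The letter $C$ denotes absolute constants that may change from line to line. Dependence on a parameter is shown by a subscript.

For $\chi\subset\Pi\setminus\{0\}$ put $\mathcal A(\chi)=\operatorname{conv}(\chi\cup\{0\})\setminus\operatorname{conv}\chi$. For $a\ge2$ put $\Pi_a=\Pi\cap\{y\le a^2\}$. Call $\chi$ *$a$-good* if $\operatorname{conv}(\chi\cap\Pi_a)$ contains the disc $\{(z,a):|z|\le1\}$.

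**Lemma A.1.** If $\chi$ is $a$-good, then $\mathcal A(\chi)=\mathcal A(\chi\cap\Pi_a)$. The process $\eta$ fails to be $a$-good with probability at most $C_de^{-a/C_d}$.

**Proof.** Let $H=\operatorname{conv}(\chi\cap\Pi_a)$. By convexity,
$$\mathcal A(\chi\cap\Pi_a)=[0,\infty)H\setminus[1,\infty)H,$$
and both sets on the right are convex. If $w=(z,y)\in\Pi\setminus\Pi_a$, then $|az/y|\le a/\sqrt y<1$, so $aw/y$ lies in the disc. Hence
$$\Pi\setminus\Pi_a\subset(1,\infty)H.\tag{2}$$
Adding such points changes neither convex set, which proves the first claim.

The map $(z,y)\mapsto(z/\sqrt a,y/a)$ preserves $\Pi$, multiplies the intensity by $a^{(d+1)/2}$, and shrinks the disc towards the interior point $(0,1)$. Fix $d+1$ small balls in $\Pi\cap\{y\le2\}$ such that any choice of one point from each spans a simplex containing a fixed neighbourhood of $(0,1)$. For large $a$, the process is $a$-good unless its image misses one of these balls. □

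### Proof of Theorem 3.1

Let $\theta$ consist of the mean and the covariance matrix, and let $\widehat\theta$ be its sample version.

**Step 1: deterministic parameters.** Order the sample by the distance $M_n$ belonging to a deterministic sequence $\theta_n\to\theta$. In the corresponding polar coordinates, the density converges locally uniformly to a continuous function that is positive away from the centre. Hence $M_n(Z_k)-M_n(x)=O_P(1/n)$, and $(Z_1,\dots,Z_k)$ converges in distribution to $(Y_1,\dots,Y_k)$. The number $n_0$ of points deeper than $x$ satisfies $n_0/n\to\mathrm P(M(X)<M(x))$ in probability.

Condition on $n_0$ and the $Z_j$. The deeper points are then independent, with density proportional to $f$ on the inner ellipsoid $\{M_n<M_n(x)\}$. By the Skorokhod representation, we may assume that $n_0/n$ converges, that $Z_0,\dots,Z_k$ converge to distinct points, and that
$$n^{2/(d+1)}\big(M_n(Z_k)-M_n(x)\big)\to0.\tag{3}$$
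The last two properties use $d\ge2$.

For each $j$, map $\{M_n\le M_n(Z_j)\}$ affinely onto the ball $|z|^2+(y-1)^2\le1$, sending $Z_j$ to $0$. Then apply $(z,y)\mapsto(lz,2l^2y)$. Choose $l\asymp n^{1/(d+1)}$ so that the composite map $A_j$ has Jacobian $nf(Z_j)$. The image of the ellipsoid is
$$\{y\ge|z|^2+y^2/(4l^2)\}\subset\Pi.$$
Therefore $nf(Z_j)\Delta_j=\lambda_d(\mathcal A(\chi_j))$, where $\chi_j$ is the image of the points generating $H_{j-1}$. By (3), the image of the inner ellipsoid eventually contains any given compact subset of the interior of $\Pi$.

Fix $a$. The windows $A_j^{-1}\Pi_a$ have diameter $O(n^{-1/(d+1)})$. Eventually they are disjoint, and the $j$th contains no $Z_i$ with $i\ne j$. By continuity of $f$ and the Poisson approximation of the multinomial distribution, the sets $\chi_j\cap\Pi_a$ converge jointly in total variation to independent copies of $\eta\cap\Pi_a$.

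Let $E_a$ be the event that all $\chi_j$ are $a$-good. By Lemma A.1, $\lim_a\liminf_n\mathrm P(E_a)=1$, and on $E_a$ the increments are determined by the points in the windows. Letting $a\to\infty$ proves the theorem for the ordering by $M_n$.

**Step 2: $\widehat\theta$ is almost independent of the points near the contour.** Choose $\delta_n\to0$ so slowly that $\widehat\theta-\theta=o_P(\delta_n)$ and $n^{-1/(d+1)}=o(\delta_n)$. Let $\mathcal Y$ be the set of observations in the annulus $O_n=\{|M-M(x)|\le\delta_n\}$. We claim that the law of $(\widehat\theta,\mathcal Y)$ is within $o(1)$ in total variation of the product of its marginals.

The estimator is a function of $\sum_i\tau(X_i)$, where $\tau(u)$ lists the monomials of degrees one and two in $u$. Take an independent copy $\mathcal Y'$ of $\mathcal Y$, and independent variables $\tilde X_i$ with the law of $X$ given $X\notin O_n$. Put
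$$W=\sum_{u\in\mathcal Y}\tau(u)+\sum_{i\le n-|\mathcal Y|}\tau(\tilde X_i),$$
and define $W'$ in the same way from $\mathcal Y'$ and the same $\tilde X_i$. Then $(W,\mathcal Y)$ has the true joint law and $(W',\mathcal Y)$ has the product law.

The probability of $O_n$ tends to zero and $\tau$ is bounded there. By Chebyshev's inequality, $|\mathcal Y|-|\mathcal Y'|$ and the difference of the first sums are $o_P(\sqrt n)$. Since $\mathrm E|\tau(\tilde X_i)|$ is bounded, $W-W'=o_P(\sqrt n)$.

Fix a small ball $B$ around the mean, disjoint from $O_n$ for large $n$. Condition on everything except the positions within $B$ of those $\tilde X_i$, $i\le n/2$, that fall in $B$. With probability tending to one, $W-W'$ is then fixed, and $W$ is a constant plus a sum of order $n$ independent copies of $\tau(X)$ given $X\in B$.

The sum of $d+1$ such copies has a density. Indeed, the differential of $(u_i)\mapsto\sum_i\tau(u_i)$ is onto at affinely independent points, because a quadratic polynomial whose gradient vanishes at all of them is constant. By Prokhorov's theorem, the central limit theorem holds in total variation for square integrable vectors if some convolution power has a density [2, Theorem 2.2]. A shift by $o(\sqrt n)$ therefore changes the conditional law of $W$ by $o(1)$. This proves the claim.

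**Step 3: transfer.** Add to $E_a$ the requirements that the windows and the closed shell between $Z_0$ and $Z_k$ lie in $O_n$, and that there are no ties in this shell. Then $\mathbf 1_{E_a}$ and $\mathbf 1_{E_a}\Delta_j$ are functions of $\mathcal Y$ and of the parameter used for the ordering.

Suppose first that this parameter is a copy of $\widehat\theta$ independent of the sample. Step 1 applies conditionally, along almost surely convergent subsequences, and the added requirements hold with probability tending to one. By Step 2, using $\widehat\theta$ itself changes the joint law of these functions by $o(1)$. Now let $a\to\infty$. □

### Proof of Theorem 3.2

**Step 1: facets and the mean.** A set $F$ of $d$ points $(z_i,y_i)\in\Pi$ in general position lies on the graph of an affine function
$$\ell(z)=|z|^2+r^2-|z-c|^2.$$
The part of $\Pi$ below this graph is called the *cap* of $\ell$. It lies over the ball $B_\ell=B(c,r)\subset\mathbb R^p$ and has volume
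$$v=v(r)=\frac{2\kappa_pr^{d+1}}{d+1}.$$
Let $D$ be the determinant with rows $(1,z_i)$ and put $\psi(F)=\ell(0)_+|D|/d!$. When $\ell(0)>0$, this is the volume of $\operatorname{conv}(F\cup\{0\})$. Almost surely,
$$S=\sum_{F\subset\eta}\psi(F)\,\mathbf 1\{\text{the cap of }F\text{ contains no point of }\eta\}.\tag{4}$$
To see this, take $a$ for which $\eta$ is $a$-good, and split $\mathcal A(\eta\cap\Pi_a)$ into pyramids over the facets visible from $0$. A hyperplane strictly separating $0$ from the interior of the hull passes between $0$ and $(0,a)$, so it is a graph with $\ell(0)>0$. By (2), the points outside $\Pi_a$ lie strictly above it.

In particular $0<S\le\lambda_d(\Pi_a)$, so Lemma A.1 gives all positive moments. By (4), $S$ is the value of one of countably many homogeneous polynomials of degree $d$ at finitely many points of $\eta$. Their positive level sets are Lebesgue null, so $S$ has no atoms.

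Lebesgue measure on the coefficients of $\ell$ is $\mathrm d\ell=2^p\,\mathrm dc\,\mathrm d(r^2)$, and $\mathrm dy_1\cdots\mathrm dy_d=|D|\,\mathrm d\ell$. The Gram matrix of $(1,z-c)$ in $L^2(B_\ell)$ has determinant
$$\Gamma=(\kappa_pr^p)^d\Big(\frac{r^2}{d+1}\Big)^p=2^{-p}\kappa_pr^pv^p,$$
and $\int_{B_\ell^d}D^2=d!\,\Gamma$. Let $Q_\ell$ be the law on $B_\ell^d$ with density $D^2/(d!\,\Gamma)$.

Apply the Mecke formula [12, Theorem 4.4] and use $\mathrm dv=\kappa_pr^p\,\mathrm d(r^2)$. The mean measure of the weighted sum (4) is then $m(\mathrm d\ell)\,Q_\ell(\mathrm dz_1\cdots\mathrm dz_d)$, where
$$m(\mathrm d\ell)=\frac{\ell(0)_+e^{-v}\Gamma}{d!}\,\mathrm d\ell=\frac{v^de^{-v}}{d!}\,\mathrm dv\cdot\frac{(r^2-|c|^2)_+}{v}\,\mathrm dc.\tag{5}$$
This is a probability measure, so $\mathrm ES=1$.

Next, $S\ge\psi(F_0)$, where $F_0$ is the facet above the origin. One of its vertices has $z_i\cdot c\le0$, and hence $|z_i|^2\le\ell(z_i)\le\ell(0)$. In the Mecke formula for $1/\psi(F_0)$ the factor $|D|$ cancels, which leaves
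$$\mathrm ES^{-1}\le C_d\int_{\ell(0)>0}e^{-v}r^{p^2}\ell(0)^{p/2-1}\,\mathrm d\ell<\infty.$$

**Step 2: the variance and its linear part.** The law $Q_\ell$ is the determinantal process of the projection onto affine functions in $L^2(B_\ell)$. Its intensity is
$$K_\ell(z)=\frac{1+(d+1)|z-c|^2/r^2}{\kappa_pr^p}\,\mathbf 1_{B_\ell}(z)\le\frac{d+2}{\kappa_pr^p}.$$
We need two standard facts [11]. Its $j$-point correlation function $\rho_j$ is at most $\prod_iK_\ell(z_i)$, by Hadamard's inequality. The number of points in a set $A$ is a sum of independent Bernoulli variables, so $A$ is empty with probability at most $\exp(-\int_AK_\ell)$.

Let $\ell,\ell'$ be independent with law $m$. Let $I$ be the volume of the intersection of their caps, and put
$$L=\int_{\{\ell<\ell'\}}K_\ell,\qquad L'=\int_{\{\ell'<\ell\}}K_{\ell'},\qquad J=\int K_\ell K_{\ell'}\,\mathrm d\varsigma.$$
Here $\varsigma=\delta(\ell-\ell')\,\mathrm dz$ is surface measure on $\{\ell=\ell'\}$ divided by $2|c-c'|$.

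Write $\mathrm ES^2=U_0+\dots+U_d$, where $U_j$ comes from the pairs $F,F'$ in (4) with $j$ common points. Both caps are free of further points with probability $e^{-v-v'+I}$. For disjoint pairs, the vertices of each facet must also avoid the other cap. Thus
$$U_0\le\mathrm Ee^{I-L-L'}.$$

For $1\le j\le p$, Lebesgue measure on the $2d-j$ points equals
$$|D||D'|\,\mathrm d\ell\,\mathrm d\ell'\prod_{\text{common}}\varsigma(\mathrm dz_i)\prod_{\text{other}}\mathrm dz_i.$$
This is a two-hyperplane Blaschke–Petkantschin formula, of the kind used for random polytopes in [14]. It follows from the coarea formula applied to the $2d$ equations $y_i=\ell(z_i)$, $y_i=\ell'(z_i)$. Solving them for $(\ell,\ell')$ gives the Jacobian $|D||D'|$. Solving them for coordinates of the points gives the factor $|\nabla(\ell-\ell')|=2|c-c'|$ for each common point.

The Mecke formula carries the factor $1/(j!\,(d-j)!^2)$. Integrating $D^2$ over the $d-j$ other points gives $(d-j)!\,\Gamma\rho_j$. Hence
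$$U_j\le\mathrm E\big[e^IJ^j/j!\big],\qquad1\le j\le p.$$
Finally, Hadamard's inequality gives $\psi\le2^{d/2}r^{d+1}/d!$. By (5), $U_d\le C^d/(\kappa_pd!)=o(q^d)$.

Let $g(w)$ be the expected change in $S$ when $w=(z,y)\in\Pi$ is added to $\eta$. Counting the created and the destroyed facets in (4) gives $g=g_+-g_-$ almost everywhere, where
$$g_+(w)=\int K_\ell(z)\,\delta(\ell(z)-y)\,m(\mathrm d\ell),\qquad g_-(w)=m\{\ell:y<\ell(z)\}.$$
By Fubini's theorem and the coarea formula, $\int g_-^2=\mathrm EI$, $\int g_+g_-=\mathrm EL=\mathrm EL'$ and $\int g_+^2=\mathrm EJ$. These are finite by Step 3. Therefore
$$\int g^2=\mathrm E\Lambda,\qquad\Lambda=I-L-L'+J.$$

By the Wiener–Itô expansion [12, Chapter 18], $S-1$ is the compensated Poisson integral of $g$, which has variance $\int g^2$, plus an uncorrelated remainder. Consequently
$$0\le\sigma_d^2-\mathrm E\Lambda\le U_d+\mathrm E\mathcal R,\qquad\mathcal R=e^{I-L-L'}+e^I\sum_{j=1}^p\frac{J^j}{j!}-1-\Lambda.\tag{6}$$

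**Step 3: the remainder is negligible.** Put
$$\varrho^2=\frac{r^2+r'^2}2,\quad t=\frac{|c-c'|}\varrho\in[0,2],\quad\beta=\sqrt{1-t^2/4},\quad b=\varrho\beta,\quad\bar v=\frac{v+v'}2.$$
By convexity, $v(\varrho)\le\bar v$. Let $u=z-(c+c')/2$, with first coordinate $u_1$ along $c-c'$. Then
$$\ell(z)-|z|^2=\alpha+e,\qquad\ell'(z)-|z|^2=\alpha-e,$$
where $\alpha=b^2-|u|^2$ and $e=(r^2-r'^2)/2+t\varrho u_1$. In particular, $B_\ell\cap B_{\ell'}=\{|e|<\alpha\}$ lies in a ball of radius $b$. By (5), the density of $t$ given $v,v'$ is
$$\varphi(t)=\frac{p\kappa_p\varrho^pt^{p-1}}{vv'}\int_{|e|<\alpha}(\alpha^2-e^2)\,\mathrm dz.\tag{7}$$

Enlarging the intersection to that ball, and using $\kappa_{p-1}/\kappa_p\le C\sqrt d$ and $rr'\le\varrho^2$, we get
$$\varphi(t)\le\frac{d^2\bar v^2}{vv'}\,t^{d-2}\beta^{d+3},\qquad I\le\bar v\beta^{d+1},$$
$$L\le\min\{d,(d+2)(b/r)^p\},\qquad J\le\frac{Cd^{3/2}\beta^{d-2}}{t\min(v,v')},\tag{8}$$
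and similarly for $L'$. Also $J=0$ if one ball lies strictly inside the other, that is, if $|r-r'|>t\varrho$.

For $0<\epsilon<1$ let
$$\mathcal G=\{\epsilon d\le v,v'\le d/\epsilon,\ t\ge\epsilon\}.$$
To treat its complement, assume by symmetry that $a=v/d\le a'=v'/d$. By (5), (8) and Stirling's formula, the joint density of $(a,a',t)$ multiplied by $\exp(I)$ is at most $C^da^pa'^{\,d+1}\exp(-da'/2)\,t^{p-1}$. Moreover $J\le C\sqrt d/(at)$. For $0\le j\le p$ it follows that
$$\mathrm E[\exp(I)J^j;\mathcal G^c]\le C^dd^{j/2}\epsilon^{p-j}.\tag{9}$$

Indeed, for $j<p$ we integrate $a^{p-j}t^{p-j-1}a'^{\,d+1}\exp(-da'/2)$ separately over $a<\epsilon$, over $t<\epsilon$ and over $a'>1/\epsilon$. In the last region we insert the factor $(\epsilon a')^{p-j}\ge1$. In each case we use $\int_0^\infty x^i\exp(-dx/2)\,\mathrm dx\le C^d$ for $0\le i\le3d$. For $j=p$, the condition $J>0$ forces
$$t\ge1-r/r'\ge\frac{1-a/a'}{d+1}.$$
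So $a$ ranges over an interval of length at most $(d+1)ta'$, which cancels the singularity $1/t$.

Dividing (9) by $j!$ and summing gives at most $C^d\epsilon^p\exp(\sqrt d/\epsilon)$. Fix $\epsilon$ so small that this is $O(2^{-d})$. Since $L,L'\le d$,
$$\mathrm E\big[|\mathcal R|+|\Lambda|;\mathcal G^c\big]=o(q^d).\tag{10}$$

On $\mathcal G$, (8) gives
$$I+L+L'+J\le C_\epsilon d\beta^{d-2},\qquad\varphi(t)\le C_\epsilon d^2(t\beta)^{d-2}.\tag{11}$$
The first bound tends to zero uniformly, because $t\ge\epsilon$. Hence $|\mathcal R|\le C_\epsilon d^2\beta^{2d-4}$ on $\mathcal G$. Since
$$q_1:=\max_tt\beta^3=\frac{3\sqrt3}8<q,$$
we get $\mathrm E[|\mathcal R|;\mathcal G]\le C_\epsilon d^4q_1^d$. By (6),
$$\sigma_d^2=\mathrm E\Lambda+o(q^d).\tag{12}$$

**Step 4: evaluation of $\mathrm E\Lambda$.** The function $t\beta^2$ has its unique maximum $q$ at $t_0=2/\sqrt3$. There $\beta^2=2/3$ and $(\log t\beta^2)''=-9/4$. Let $\mathcal G_0$ be the event that $|v/d-1|$, $|v'/d-1|$ and $|t-t_0|$ are all at most $d^{-1/4}$. By (11) and the gamma tail bound,
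$$\mathrm E[|\Lambda|;\mathcal G\setminus\mathcal G_0]\le C_\epsilon d^3q^d\exp(-\sqrt d/C)=o(q^d).$$

All asymptotic relations below are uniform on $\mathcal G_0$. Put
$$\zeta=\frac{2\varrho^2}d,\qquad\xi=\beta^2\zeta,\qquad\omega=\frac{\kappa_{p-1}b^{p-1}}{t\varrho}.$$
Under $z\mapsto(\tilde\alpha,\tilde e)=(\alpha,e)/\xi$, Lebesgue measure has the image density
$$\frac{d-2}d\,\omega\xi\Big(1-\frac{2\tilde\alpha}d-\frac{u_1^2}{b^2}\Big)_+^{(d-4)/2}.$$
On $\mathcal G_0$ we have $r^2-r'^2=o(\varrho^2/d)$, so $u_1=O(\varrho/d)$ for fixed $\tilde e$. Hence this density is asymptotic to $\omega\xi\exp(-\tilde\alpha)$. For $\tilde\alpha\ge0$ and $d\ge8$ it is at most $\omega\xi\exp(-\tilde\alpha/2)$.

Further, $\kappa_pr^p\sim\kappa_p\varrho^p\sim d/\zeta$. Thus $K_\ell/\zeta$ and $K_{\ell'}/\zeta$ are bounded, and they tend to one at each point of $\{|\tilde e|<\tilde\alpha\}$. Dominated convergence on this set gives
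$$I=\int(\alpha-|e|)_+\,\mathrm dz\sim2\omega\xi^2,\qquad L\sim L'\sim\omega\xi\zeta,\qquad J\sim\tfrac12\omega\zeta^2.$$
Likewise, the integral in (7) is asymptotic to $8\omega\xi^3$.

Since $\kappa_{p-1}/\kappa_p\sim\sqrt{d/(2\pi)}$, we have $\omega\zeta^2\sim2\sqrt{d/(2\pi)}\,\beta^{d-2}/t$. Therefore
$$\Lambda\sim\frac{\omega\zeta^2}2(2\beta^2-1)^2\sim\frac19\sqrt{\frac d{2\pi}}\,\frac{\beta^{d-2}}t,\qquad\varphi(t)\sim16\sqrt{\frac d{2\pi}}\,t^{d-3}\beta^{d+4}.$$
The conditions on $v,v'$ in $\mathcal G_0$ hold with probability tending to one. By (10) and Laplace's method,
$$\mathrm E\Lambda\sim\frac{16}9\,\frac d{2\pi}\int_{|t-t_0|\le d^{-1/4}}(t\beta^2)^d\,\frac{\beta^2}{t^4}\,\mathrm dt\sim\frac{16}9\cdot\frac d{2\pi}\cdot\frac38\cdot\frac23\sqrt{\frac{2\pi}d}\;q^d=\frac49\sqrt{\frac d{2\pi}}\;q^d.$$
Together with (12), this proves the variance formula.

**Step 5: normality.** By (12), the remainder in the Wiener–Itô expansion has variance $o(\sigma_d^2)$. Divide the compensated integral of $g$ by $\|g\|_2$. The logarithm of its characteristic function at $x$ is
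$$-x^2/2+O\big(|x|^3\|g\|_3^3/\|g\|_2^3\big).$$
It therefore suffices to show that $\int|g|^3=o(\sigma_d^3)$.

Let $g_\pm^v$ be defined as $g_\pm$, with $m$ conditioned on $v$. At $w=(z,|z|^2+h)$, only centres with $|c|<r$ and $|c-z|^2\le r^2-h$ contribute. This requires $h\le r^2$ and $|z|\le2r$. It also confines $c$ to a ball of radius $r\beta_z$, where $\beta_z^2=1-|z|^2/(4r^2)$. The density of $c$ is at most $r^2/v$, so $g_-^v\le\frac{d+1}2\beta_z^p$.

The function $g_+^v$ is an integral over the sphere $|c-z|=r_1$, where $r_1=\sqrt{r^2-h}$, with weight $1/(2r_1)$. Surface area is monotone under inclusion of convex bodies, so the relevant part of this sphere has area at most $p\kappa_p\min(r_1,r\beta_z)^{p-1}$. For $d\ge3$ this gives $g_+^v\le\frac{p(d+2)}{2v}\beta_z^{p-2}$.

Use Jensen's inequality and substitute $t=|z|/r$. For large $d$,
$$\int|g|^3\le Cd^8\,\mathrm E\big[v(1+1/v)^3\big]\int_0^2t^{d-2}\beta^{3d-9}\,\mathrm dt\le Cd^9q_1^d.$$
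Since $q_1<0.65<0.67<q^{3/2}$, the proof is complete. □

### Proof of Theorem 3.3

(a) Given the labels, the two samples are independent, and their relative sizes tend to $\pi_1,\pi_2$. Let $x$ differ from both means. By Theorem 3.1, the two compared volumes, multiplied by $n/\bar k$, converge jointly to $T_i/(\pi_if_i(x))$, $i=1,2$.

Suppose that $\pi_1f_1(x)>\pi_2f_2(x)$; the opposite case is symmetric. Write $s=s(x)$. In the limit, the classifier disagrees with $c^*$ when $T_1/T_2>(1+s)/(1-s)$. This has probability $G_k(s)$, and equality has probability zero because $S$ has no atoms. Dominated convergence in (1) gives the limit.

The same event can be written as $N>2s$, where
$$N=(1-s)(T_1-1)-(1+s)(T_2-1).$$
This variable is centred, with variance at most $4\sigma_d^2/\bar k$. The inequalities of Markov and Chebyshev give
$$sG_k(s)\le\tfrac12\mathrm EN_+=\tfrac14\mathrm E|N|\le\frac{\sigma_d}{2\sqrt{\bar k}},\qquad sG_k(s)\le\frac{\sigma_d^2}{\bar ks}.\tag{13}$$

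(b) Take priors $(1\pm s)/2$ and two normal distributions with the same covariance matrix, whose means approach each other. Then $s(X)\to s$ in probability. Since $G_k$ is continuous, $e_{k,d}=\sup_{0<s<1}sG_k(s)$.

By Theorem 3.2, $G_k(u\sigma_d/\sqrt{2\bar k})\to1-\Phi(u)$ uniformly in $u$ as $d\to\infty$. By the second bound in (13), $uG_k(u\sigma_d/\sqrt{2\bar k})\le2/u$, so large $u$ do not affect the supremum. Hence $e_{k,d}\sqrt{2\bar k}/\sigma_d\to\gamma$.

(c) By the inequality of arithmetic and geometric means, $\mathrm ET_2^{-k}\le(\mathrm ES^{-1})^k<\infty$. Thus $(T_1/T_2)^k$ is integrable, and $G_k(s)=o((1-s)^k)$ as $s\uparrow1$. On the other hand, $G_k^\circ(s)\ge((1-s)/2)^k$. □

## REFERENCES

[1] K. Alishahi and M. Sharifitabar: Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. Adv. Appl. Probab. *40* (2008), 919–938.

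[2] V. Bally and L. Caramellino: Asymptotic development for the CLT in total variation distance. Bernoulli *22* (2016), 2442–2485.

[3] M. Belkin, D. Hsu, and P. P. Mitra: Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. Adv. Neural Inform. Process. Systems *31* (2018).

[4] P. Calka, T. Schreiber, and J. E. Yukich: Brownian limits, local limits and variance asymptotics for convex hulls in the ball. Ann. Probab. *41* (2013), 50–108.

[5] T. M. Cover and P. E. Hart: Nearest neighbor pattern classification. IEEE Trans. Inform. Theory *13* (1967), 21–27.

[6] L. Devroye: On the asymptotic probability of error in nonparametric discrimination. Ann. Statist. *9* (1981), 1320–1327.

[7] L. Devroye, L. Györfi, and A. Krzyżak: The Hilbert kernel regression estimate. J. Multivar. Anal. *65* (1998), 209–227.

[8] L. Devroye, L. Györfi, and G. Lugosi: A Probabilistic Theory of Pattern Recognition. Springer, New York 1996.

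[9] L. Devroye, L. Györfi, G. Lugosi, and H. Walk: On the measure of Voronoi cells. J. Appl. Probab. *54* (2017), 394–408.

[10] R. Fraiman, R. Y. Liu, and J. Meloche: Multivariate density estimation by probing depth. IMS Lecture Notes Monogr. Ser. *31* (1997), 415–430.

[11] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág: Determinantal processes and independence. Probab. Surveys *3* (2006), 206–229.

[12] G. Last and M. Penrose: Lectures on the Poisson Process. Cambridge University Press, 2017.

[13] J. Li and R. Y. Liu: Multivariate spacings based on data depth: I. Construction of nonparametric multivariate tolerance regions. Ann. Statist. *36* (2008), 1299–1323.

[14] M. Reitzner: The combinatorial structure of random polytopes. Adv. Math. *191* (2005), 178–208.

[15] O. Vencálek and D. Hlubinka: A depth-based modification of the k-nearest neighbour method. Kybernetika *57* (2021), 1, 15–37.
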